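# From Quasi-Exponential to Optimal Storage Capacity in Abstract Hopfield Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An abstract Hopfield network is specified by a skeleton, the collection of sets of neurons that carry a Hebbian weight. Dohmatob proposed a sparse product-of-sums skeleton on $N$ neurons, with a lower bound $e^{cN\log\log N/\log N}$ on its robust storage capacity, and left upper bounds open. We determine the best capacity of an abstract Hopfield network up to a factor polynomial in $N$. When a fraction $\theta$ of the cue is masked, it is exponential with rate $\log 2-h(\theta/2)$, and a single skeleton attains it for every $\theta$ at once. For a given $\theta$, we also reach this rate with an explicit product-of-sums network that uses $O(N)$ connections per memory. Finally, we show that the original product-of-sums network has only quasi-exponential capacity, however its groups are chosen, and we find the sharp constant in its exponent.

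## 1 Introduction

A Hopfield network [9] stores binary patterns in Hebbian weights and restores a pattern from a damaged copy of it. With pairwise interactions, the number of random patterns it can hold is at most linear in the number $N$ of neurons. Interactions among more neurons raise this capacity [11, 3, 6], which leads to a design question: which sets of neurons should interact?

Dohmatob [7] formalized this question through *abstract Hopfield networks* (AHNs), in which any collection of sets, called a *skeleton*, may be chosen. His main result concerns the *product-of-sums Hopfield network* (PSHN). Its neurons are split into groups of size $C\log N$, and each interaction takes one neuron from every group. Theorem 4.3 of [7] states that this sparsely wired network retrieves $e^{cN\log\log N/\log N}$ memories from cues in which a fraction $\theta$ of the entries is masked.

We replace this bound by an exponential one that is optimal. Write $h$ for the binary entropy in nats. Our contributions are the following.

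- *One skeleton that is optimal at every corruption level.* We construct a skeleton, independent of $\theta$, whose capacity is $e^{(\log 2-h(\theta/2)+o(1))N}$. For each $\theta$, no other skeleton exceeds it by more than a polynomial factor (Theorems 4.1 and 4.2).
- *Products of sums with exponential capacity.* Taking a suitable proportion of each group, instead of one neuron, gives an explicit network with two properties.
  - Its capacity is $e^{cN}$ with groups of size $C\log N$. It has the optimal rate once the groups are much larger than $\log N$ (Theorem 4.3).
  - It uses the same group sums as the PSHN, and $O(N)$ connections per memory (Section 5).
- *The sharp capacity of the original PSHN.* Optimized over all partitions, its logarithm is $\frac{JN}{\log N}(\log\log N+O(1))$, where $J=-\frac12\log(\theta(2-\theta))$. Iterating the dynamics does not improve this (Theorem 4.4).

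Theorems 4.1 and 4.4 give the two upper bounds asked for in [7, Section 4.2]. Appendix A discusses earlier work, including other architectures for which the same exponential rate is known.

## 2 Abstract Hopfield Networks

We recall the model of [7] in the notation used for our proofs.

**The Skeleton.** For $z\in\{\pm1\}^N$ and $\sigma\subseteq[N]$, put $z_\sigma=\prod_{n\in\sigma}z_n$. A skeleton is a collection $\mathfrak S$ of subsets of $[N]$. Let $d(n)$ be the number of its members that contain $n$. The *kernel* of $\mathfrak S$ and its partial derivatives are

$$K(z)=\sum_{\sigma\in\mathfrak S}z_\sigma,\qquad \partial_nK(z)=\sum_{\sigma\in\mathfrak S,\ \sigma\ni n}z_{\sigma\setminus\{n\}}=\frac{K(z^{n,+})-K(z^{n,-})}{2},\tag{1}$$

where $z^{n,\pm}$ is $z$ with its $n$th entry set to $\pm1$.

**Energy Functional and Update Rule.** Memories $x^{(1)},\dots,x^{(M)}$ determine the weights $\omega(\sigma)=\sum_\mu x^{(\mu)}_\sigma$ for $\sigma\in\mathfrak S$. With $\odot$ denoting the entrywise product, the energy is $E(y)=-\sum_\mu K(x^{(\mu)}\odot y)$. The update is $T_n(y)=\operatorname{sign}\Delta_n(y)$, where

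$$\Delta_n(y)=\sum_{\sigma\in\mathfrak S,\ \sigma\ni n}\omega(\sigma)\,y_{\sigma\setminus\{n\}}=\sum_{\mu=1}^Mx_n^{(\mu)}\,\partial_nK(x^{(\mu)}\odot y).\tag{2}$$

A neuron with $\Delta_n(y)=0$ keeps its state.

**General Retrieval Rules.** Our upper bounds cover more than one step of $T$. For $g\in\{\pm1\}^N$, write $(g\omega)(\sigma)=g_\sigma\omega(\sigma)$. A *retrieval rule* is a possibly randomized map $\Psi(\omega,y)\in\{\pm1\}^N$ such that $\Psi(g\omega,g\odot y)$ has the law of $g\odot\Psi(\omega,y)$ for every $g$. This says that the rule does not depend on which state of a neuron is called $+1$. By (2), examples include $T$, its parallel or sequential iterates, and Glauber dynamics at any temperature.

**Product Skeletons.** Let $G_1,\dots,G_k$ be a partition of $[N]$, with $N_i=|G_i|$ and $N_{\min}=\min_iN_i$. Given a skeleton $\mathfrak F_i$ on each $G_i$, with kernel $K_i$, their product is $\{\sigma:\sigma\cap G_i\in\mathfrak F_i\text{ for all }i\}$. Its kernel is $\prod_iK_i(z|_{G_i})$, so

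$$\partial_nK(z)=\partial_nK_i(z|_{G_i})\prod_{j\ne i}K_j(z|_{G_j})\qquad(n\in G_i).\tag{3}$$

## 3 Higher-Order Product-of-Sums Networks

**The Skeleton.** The PSHN of [7] has skeleton $\mathcal T=\{\sigma:|\sigma\cap G_i|=1\text{ for all }i\}$. For a design parameter $\tau\in(0,1)$, we put $\delta=\frac12\big(1-\sqrt{\tau(2-\tau)}\big)$ and define

$$\mathcal T_\tau=\{\sigma:|\sigma\cap G_i|=D_i\text{ for all }i\},\qquad D_i=\lfloor\delta(N_i+1)\rfloor.\tag{4}$$

The parameter $\tau$ will be chosen above the corruption level that the network must tolerate.

**Energy and Update Rule.** The kernel of each group is a Krawtchouk polynomial in the group sum. We use the following classical fact, whose proof is recalled in Appendix E.

**Lemma 3.1.** *For $0\le D\le m$, there is a polynomial $P_{m,D}$ of degree $D$, with real roots and leading coefficient $1/D!$, such that $\sum_{|\sigma|=D}v_\sigma=P_{m,D}(v_1+\dots+v_m)$ for all $v\in\{\pm1\}^m$.*

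Let $r_{i,1},\dots,r_{i,D_i}$ be the roots of $P_{N_i,D_i}$. The energy of $\mathcal T_\tau$ is then

$$E(y)=-\sum_{\mu=1}^M\prod_{i=1}^k\frac1{D_i!}\prod_{j=1}^{D_i}\Big(\sum_{n\in G_i}x_n^{(\mu)}y_n-r_{i,j}\Big).\tag{5}$$

This is again a product of sums. Each group sum now enters several times, with fixed offsets. The PSHN is the case $D_i=1$, where the only offset is zero.

## 4 Analysis of Storage Capacity

We use the corruption model of [7]. The memories are independent and uniform on $\{\pm1\}^N$. An independent uniformly random set of $t=\lfloor\theta N\rfloor$ entries of $x^{(1)}$ is overwritten by $-1$, giving the cue $y$.

**Definition 4.1 (Robust Storage Capacity).** *For $\varepsilon\in(0,1)$, let $M_{N,\theta,\varepsilon}(\mathfrak S)$ be the largest $M\le2^N$ for which $\mathbb P(T(y)=x^{(1)})\ge1-\varepsilon$, or zero if there is none. Define $\overline M_{N,\theta,\varepsilon}(\mathfrak S)\ge M_{N,\theta,\varepsilon}(\mathfrak S)$ in the same way, allowing any retrieval rule in place of $T$.*

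The first quantity is the maximum in [7, Definition 4.1]. We keep $\varepsilon$ in the notation because it affects the optimal capacity by more than a polynomial factor. Throughout, $\theta$ and $\varepsilon$ are fixed and $N\to\infty$. Implied constants may depend on $\theta$ and $\varepsilon$, but not on the skeleton or the partition.

Let $\kappa(\tau,\theta)=\frac\tau2\log\frac\tau\theta+\frac{2-\tau}2\log\frac{2-\tau}{2-\theta}$ be the relative entropy between Bernoulli laws of means $\tau/2$ and $\theta/2$. Define

$$\mathcal C(\theta)=\kappa(\theta,1)=\log2-h(\theta/2),\qquad J(\theta)=\kappa(1,\theta)=-\tfrac12\log\big(\theta(2-\theta)\big),$$

$$\mathcal L_N(\theta,\varepsilon)=N\,\mathcal C(\theta)-\frac{\sqrt{\theta N}}2\,\log\Big(\frac{2-\theta}\theta\Big)\,\Phi^{-1}(1-\varepsilon).$$

Here $\Phi$ is the standard normal distribution function, and the last term is zero when $\theta=0$.

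### 4.1 The Optimal Capacity of an AHN

We begin with a bound that holds for all skeletons.

**Theorem 4.1.** *Let $\theta\in[0,1)$. Every skeleton $\mathfrak S$ satisfies*
$$\log\overline M_{N,\theta,\varepsilon}(\mathfrak S)\le\mathcal L_N(\theta,\varepsilon)+O(\log N).$$

Our main result is that one step of the update (2) attains this bound, with no knowledge of $\theta$.

**Theorem 4.2.** *For every partition of $[N]$ into $k$ groups there is a product skeleton $\mathfrak U$, depending only on the partition, with the following property. For all $\theta\in[0,1)$ and $\varepsilon\in(0,1)$, if $N_{\min}\ge112(1-\theta)^{-2}\log N$, then*
$$\log M_{N,\theta,\varepsilon}(\mathfrak U)\ge\mathcal L_N(\theta,\varepsilon)-14k\log N-O(\log N).$$
*In particular, taking $k=1$ gives one sequence of skeletons such that*
$$M_{N,\theta,\varepsilon}(\mathfrak U)=e^{\mathcal L_N(\theta,\varepsilon)+O(\log N)}\quad\text{for every }\theta\in[0,1)\text{ and }\varepsilon\in(0,1).$$

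Any partitions with $N_{\min}/\log N\to\infty$ still give the optimal rate $\mathcal C(\theta)$ for every $\theta$.

The difficulty is that the coefficients of a kernel must be $0$ or $1$. One would like a kernel that is positive and decreases at the right speed with the distance from the all-ones vector. But a nonnegative integer-valued kernel has mean at most $1$, so it cannot be positive everywhere without being constant. We instead make the kernel very negative on a sparse random set, which a random cue rarely meets. This brings the coefficients into $[0,1]$, and they can then be rounded at random.

### 4.2 An Exponential Lower Bound for Products of Sums

The skeleton $\mathfrak U$ comes from a random construction. If $\theta$ is known, the explicit skeleton (4) already has the optimal rate.

**Theorem 4.3.** *Let $\theta\in(0,1)$, and let $\tau=\tau_N\in(\theta,1)$ stay bounded away from $1$. If $N_{\min}\ge\log N/\kappa(\tau,\theta)$, then*
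$$\log M_{N,\theta,\varepsilon}(\mathcal T_\tau)\ge N\,\mathcal C(\tau)-O\Big(\frac{N\log\log N}{\log N}\Big).$$
*In particular:*

*(a) If $N_{\min}\ge C\log N$ with $C>1/J(\theta)$, then a fixed $\tau$ gives $M_{N,\theta,\varepsilon}(\mathcal T_\tau)\ge e^{cN}$ for large $N$, where $c=c(\theta,C)>0$.*

*(b) If $N_{\min}/\log N\to\infty$, then $\tau=\theta+\sqrt{2\log N/N_{\min}}$ gives $M_{N,\theta,\varepsilon}(\mathcal T_\tau)=e^{(\mathcal C(\theta)+o(1))N}$.*

### 4.3 Matching Bounds for the PSHN Model

The next theorem shows that a change of skeleton was necessary.

**Theorem 4.4.** *Let $\theta\in(0,1)$. The maxima over all partitions of $\log M_{N,\theta,\varepsilon}(\mathcal T)$ and of $\log\overline M_{N,\theta,\varepsilon}(\mathcal T)$ are both*
$$\frac{J(\theta)\,N}{\log N}\big(\log\log N+O(1)\big).$$
*If every group has size at most $C\log N$, with $C<1/J(\theta)$, then $\overline M_{N,\theta,\varepsilon}(\mathcal T)=0$ for large $N$.*

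Consider groups of size $C\log N$, leaving aside the boundary case $C=1/J(\theta)$. Whenever the PSHN can retrieve even one memory, $\mathcal T_\tau$ retrieves exponentially many on the same groups.

**Remark 4.1.** *Our proofs use none of the capacity estimates of [7]. Those estimates treat the monomials in the crosstalk as independent, whereas in general they are only pairwise independent. Also, Theorem 4.4 shows that the condition $C\ge73/(1-\theta/2)$ of [7, Theorem 4.3] must be strengthened for $\theta$ near $1$. At $\theta=0.9$ it allows $C=133$, while $1/J(0.9)\approx199$.*

## 5 Connectivity and Biological Plausibility

As in [7], we count connections per stored memory.

**Synaptic Connections.** The network $\mathcal T_\tau$ has one summing unit per group. Each input neuron feeds exactly one of them, so this layer has $N$ synapses. The remaining units add constants, subtract, or multiply two signals. These are the kinds of operations on which the plausibility argument of [7] rests. Like that argument, ours assumes exact arithmetic.

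**Sparsity of Connections.** Let $S_i$ be the $i$th group sum. By (1) and (3), the update needs $P_{N_i,D_i}$ only at $S_i$ and $S_i\pm2$, which takes $O(D_i)$ operations. The $k$ products that omit one group take $O(k)$ operations, using prefix and suffix products. The whole computation therefore has $O(N)$ connections, within the $O(Nk)$ counted for the PSHN in [7].

**The Cost of Not Knowing the Corruption Level.** The skeleton $\mathfrak U$ has the same group structure, but each group unit consults a table of $2^{N_i}$ integers. One table serves all memories and all groups of a given size. For groups of size about $C\log N$, the table has polynomial size and the loss in rate is at most $14/C+o(1)$.

The skeleton $\mathcal T_\tau$ cannot replace $\mathfrak U$ here. For fixed $\tau$ and growing groups, $|\mathcal T_\tau|\le e^{(h(\delta)+o(1))N}$ with $h(\delta)<\log2$. By Lemma F.1, its rate is then suboptimal for small $\theta>0$.

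## 6 Concluding Remarks

Choosing which sets of neurons interact, with no tuning of the Hebbian weights, is enough to reach the optimal robust capacity up to a polynomial factor. The PSHN falls short because its weights do not change when a memory is negated on two groups. This forces its groups to be large, which leaves it with too few weights.

Our results concern one memory and one random cue at a time, as in [7]. The upper bounds apply to the retrieval rules of Section 2, and not to decoders that exploit the fact that masking always writes $-1$. It remains open whether some skeleton has the optimal rate for all $\theta$ and also has a kernel computable by a circuit of near-linear size.

## References

[1] R. Agrawal. Coin theorems and the Fourier expansion. arXiv:1906.03743, 2019.

[2] L. Albanese, A. Alessandrelli, A. Barra, and P. Sollich. Yet another exponential Hopfield model. arXiv:2509.06905, 2025.

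[3] T. F. Burns and T. Fukai. Simplicial Hopfield networks. In *ICLR*, 2023.

[4] T.-D. Chiueh and R. M. Goodman. High-capacity exponential associative memories. In *IEEE International Conference on Neural Networks*, 1988.

[5] P. A. Chou. The capacity of the Kanerva associative memory is exponential. In *Neural Information Processing Systems*, pages 184–191, 1987.

[6] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet. On a model of associative memory with huge storage capacity. *Journal of Statistical Physics*, 168:288–299, 2017.

[7] E. Dohmatob. A different route to exponential storage capacity. In *Associative Memory & Hopfield Networks in 2023*, 2023.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 79:2554–2558, 1982.

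[10] G. Kalai and N. Linial. On the distance distribution of codes. *IEEE Transactions on Information Theory*, 41, 1995.

[11] D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. In *Advances in Neural Information Processing Systems*, 2016.

[12] M. Löwe and F. Vermet. On associative neural networks for sparse patterns with huge capacities. arXiv:2603.26217, 2026.

[13] C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Physical Review Letters*, 132:077301, 2024.

[14] R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Transactions on Information Theory*, 23, 1977.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56, 2010.

[16] H. Ramsauer et al. Hopfield networks is all you need. In *ICLR*, 2021.

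[17] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica*, 91, 1954.

[18] M. Shafiei Kafraj, D. Krotov, and P. E. Latham. A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984, 2026.

# Appendix

## A Related Work

The closest work is Dohmatob's [7], from which we take the model, the corruption process and the use of groups. It extends the simplicial networks of Burns and Fukai [3]. We know of no earlier published exponential bound on the robust capacity of an AHN.

Exponential capacity has a long history in other architectures. Chou [5] showed that the sphere-packing rate $\log2-h(\rho)$ limits associative memories that correct a fraction $\rho$ of errors, and that Kanerva's memory attains it with suitably tuned parameters. Our rate $\mathcal C(\theta)$ is this rate at $\rho=\theta/2$, and Theorem 4.1 is a sphere-packing argument. Its $\sqrt N$ term is a dispersion term of the kind familiar in channel coding [15].

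Exponential kernels were studied in [4, 6, 2], and for continuous patterns in [16, 13]. Demircigil et al. [6] prove half the sphere-packing rate under a stricter criterion, which asks that all memories be retrieved at once. On the cube, an exponential kernel is proportional to $\sum_\sigma\lambda^{|\sigma|}z_\sigma$ with $0<\lambda<1$, and it approaches nearest-neighbor retrieval as $\lambda\to1$. These real coefficients place it outside the AHN class. At $\lambda=1$ it is an AHN, but has no robust capacity [7, Appendix D.4]. The content of Theorem 4.2 is that coefficients in $\{0,1\}$ suffice, at all corruption levels together and with only a polynomial loss.

Among recent works, [18] obtains exponentially many stable states by combining hidden components, and [12] treats sparse patterns. Neither concerns independent uniform memories in an AHN.

| Skeleton | Reference | Logarithm of robust capacity |
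|---|---|---|
| PSHN | [7] | $\ge cN\log\log N/\log N$ |
| PSHN, best partition | Theorem 4.4 | $(J(\theta)+o(1))N\log\log N/\log N$ |
| $\mathcal T_\tau$, tuned to $\theta$ | Theorem 4.3 | $(\mathcal C(\theta)+o(1))N$ |
| $\mathfrak U$, the same for all $\theta$ | Theorem 4.2 | $\mathcal L_N(\theta,\varepsilon)+O(\log N)$ |
| Any skeleton | Theorem 4.1 | $\le\mathcal L_N(\theta,\varepsilon)+O(\log N)$ |

Table 1: Capacity bounds for abstract Hopfield networks.

Several of our tools are borrowed. The behavior of Krawtchouk polynomials near their extreme root underlies the coding bound of [14], and estimating them through consecutive ratios is a standard method (see [10]). That random coefficients give a uniformly small Fourier sum goes back to Salem and Zygmund [17]. Random rounding that nearly preserves Fourier coefficients is also standard (see [1]).

## B Preliminaries

### B.1 Notation and the Law of the Errors

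Let $\mathbf 1$ be the all-ones vector, and let $|v|$ be the number of entries of a sign vector $v$ that equal $-1$. Put $B_m(w)=\sum_{j\le w}\binom mj$. For integers $0\le w\le m/2$, we use the standard bounds

$$\frac{e^{mh(w/m)}}{m+1}\le\binom mw\le B_m(w)\le e^{mh(w/m)}.\tag{6}$$

The *error vector* is $z=x^{(1)}\odot y$. Its law is invariant under permutations, and $|z|\sim\mathrm{Bin}(t,1/2)$. Write $S_G=\sum_{n\in G}z_n$ and $S_i=S_{G_i}$. Given $(x^{(1)},y)$, the vectors $u^{(\mu)}=x^{(\mu)}\odot y$ with $\mu\ge2$ are independent and uniform.

**Lemma B.1.** *Let $0<\theta<\tau\le1$, $s\ge0$ and $|G|=m$. Then*
$$\mathbb P\big(S_G\le(1-\tau)m+s\big)\le(2/\theta)^{s/2}\,e^{-m\kappa(\tau,\theta)}.$$

*Proof.* Let $X$ count the masked entries in $G$, and let $W=(m-S_G)/2$. Given $X$, the variable $W$ is $\mathrm{Bin}(X,1/2)$. By [8, Theorem 4], the expectation of a continuous convex function of a sum sampled without replacement is at most its value for sampling with replacement. Since $t/N\le\theta$, for $\lambda\ge0$ we get

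$$\mathbb E\,e^{\lambda W}=\mathbb E\Big(\frac{1+e^\lambda}2\Big)^X\le\Big(1-\frac\theta2+\frac\theta2e^\lambda\Big)^m.$$

Apply Markov's inequality to the event $W\ge(\tau m-s)/2$, with $e^\lambda=\frac{\tau(2-\theta)}{\theta(2-\tau)}\le2/\theta$. □

**Lemma B.2.** *For $\theta\in(0,1)$ and large $N$, there are integers $w_\pm\le N/2$ such that*
$$\mathbb P(|z|>w_+)\le\varepsilon-\frac3N,\qquad\mathbb P(|z|<w_-)\le1-\varepsilon-\frac2N,$$
*and both $\log\big(2^N/B_N(w_+)\big)$ and $\log\big(2^N/\binom N{w_-}\big)$ equal $\mathcal L_N(\theta,\varepsilon)+O(\log N)$.*

*Proof.* By the Berry–Esseen theorem, the distribution function of $|z|$ is within $O(N^{-1/2})$ of its normal approximation. A sufficiently large constant shift of the normal quantile absorbs this error. Hence the two inequalities hold for some

$$w_\pm=\frac{\theta N}2+\frac{\sqrt{\theta N}}2\,\Phi^{-1}(1-\varepsilon)+O(1).$$

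Taylor's formula gives $Nh(w_\pm/N)=Nh(\theta/2)+(w_\pm-\theta N/2)\log\frac{2-\theta}\theta+O(1)$. Now use (6). □

### B.2 Generic Signal to Noise Ratio Computation

Call $z$ *$\Gamma$-good* if $\partial_nK(z)>0$ and $(\partial_nK(z))^2\ge\Gamma d(n)$ for every $n$.

**Lemma B.3.** *For every skeleton and every $\Gamma>0$,*
$$\mathbb P(T(y)\ne x^{(1)})\le\mathbb P(z\text{ is not }\Gamma\text{-good})+NM/\Gamma.$$

*Proof.* Since $x_n^{(1)}x_n^{(\mu)}=z_nu_n^{(\mu)}$, equation (2) gives

$$x_n^{(1)}\Delta_n(y)=\partial_nK(z)+z_n\sum_{\mu=2}^M\ \sum_{\sigma\in\mathfrak S,\ \sigma\ni n}u_\sigma^{(\mu)}.$$

Given $z$, the monomials in the double sum are centered and orthonormal, so the sum has variance $(M-1)d(n)$. If $z$ is $\Gamma$-good, Chebyshev's inequality bounds the probability of $x_n^{(1)}\Delta_n(y)\le0$ by $M/\Gamma$. Sum over $n$. □

## C Proof of Theorem 4.1: The General Upper Bound

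Write $\omega[v^{(1)},\dots,v^{(M)}]$ for the weights produced by a list of patterns. For a retrieval rule $\Psi$, define

$$s(v)=\mathbb P\big(\Psi(\omega[v,u^{(2)},\dots,u^{(M)}],\mathbf 1)=v\big),$$

where the $u^{(\mu)}$ are independent and uniform. The symmetry of $\Psi$, applied with $g=y$, gives

$$\mathbb P\big(\Psi(\omega,y)=x^{(1)}\big)=\mathbb E\,s(z).\tag{7}$$

Let $u^{(1)}$ be a further independent uniform vector, and let $\nu_v$ count the indices $\mu\le M$ with $u^{(\mu)}=v$. The weights are symmetric in the patterns, so

$$2^{-N}\sum_vs(v)=\frac1M\sum_{\mu=1}^M\mathbb P\big(\Psi(\omega[u^{(1)},\dots,u^{(M)}],\mathbf 1)=u^{(\mu)}\big)\le\frac{\mathbb E\max_v\nu_v}M.$$

For $M\le2^N$, Jensen's inequality gives

$$2^{\mathbb E\max_v\nu_v}\le\sum_v\mathbb E\,2^{\nu_v}=2^N(1+2^{-N})^M\le2^{N+2}.$$

Hence $\sum_vs(v)\le(N+2)2^N/M$. Given $|z|=w$, the vector $z$ is uniform on $\binom Nw$ points, and therefore

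$$\mathbb E\big[s(z)\,\big|\,|z|=w\big]\le\frac{(N+2)2^N}{M\binom Nw}.$$

Let $\theta>0$, and suppose that $\Psi$ succeeds with probability at least $1-\varepsilon$. For large $N$ we have $\mathbb P(|z|>N/2)\le1/N$. Splitting according to whether $|z|<w_-$, $|z|>N/2$, or neither, we obtain

$$1-\varepsilon\le\Big(1-\varepsilon-\frac2N\Big)+\frac1N+\frac{(N+2)2^N}{M\binom N{w_-}}.$$

Thus $M\le N(N+2)2^N/\binom N{w_-}$, and Lemma B.2 gives the theorem. For $\theta=0$, it follows from $M\le2^N$. □

## D Proof of Theorem 4.2: A Skeleton for All Corruption Levels

### D.1 Construction on One Group

**Proposition D.1.** *Let $N\ge300$ and $1\le m\le N$, and put $H(v)=2^m/B_m(|v|)$ for $v\in\{\pm1\}^m$. There are a skeleton $\mathfrak F$ on $[m]$, with kernel $K$, and a set $\mathcal B\subseteq\{\pm1\}^m$ with the following properties.*

*(i) For every $w$, the set $\mathcal B$ contains at most a fraction $N^{-2}$ of the sphere $\{v:|v|=w\}$.*

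*(ii) If $v\notin\mathcal B$ and $H(v)\ge N^{14}$, then $K(v)$ and all $\partial_nK(v)$ are at least $\sqrt{2^mH(v)}/N^7$.*

*Proof.* **Step 1: a target profile.** Put $\Lambda=(m+1)^2$ and

$$R(v)=\frac{m+1-|v|}{\sqrt{B_m(|v|)}}.$$

Since $\binom mw\le B_m(w)$, we have $\sum_vR(v)^2\le(m+1)^3$. Also $R(v)\ge B_m(|v|)^{-1/2}$. With $w=|v^{n,+}|\le|v|$, the monotonicity of $B_m$ gives

$$R(v^{n,+})-R(v^{n,-})=\frac{m+1-w}{\sqrt{B_m(w)}}-\frac{m-w}{\sqrt{B_m(w+1)}}\ge\frac1{\sqrt{B_m(|v|)}}.\tag{8}$$

**Step 2: a sparse set of negative values.** Mark each point of $\{\pm1\}^m$ independently with probability $\eta=1/(2\Lambda N^2)$. Let $\mathcal B$ be the set of points within Hamming distance one of a marked point. Each point lies in $\mathcal B$ with probability at most $(m+1)\eta$. The sum of the $m+1$ fractions in (i) therefore has mean at most $\Lambda\eta=1/(2N^2)$. By Markov's inequality, (i) holds with probability at least $1/2$.

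Put $\xi(v)=\eta-1$ if $v$ is marked, and $\xi(v)=\eta$ otherwise. Define

$$f(\sigma)=\sum_v\xi(v)R(v)\,v_\sigma\qquad(\sigma\subseteq[m]).$$

The summands are independent and centered, and lie in intervals of length $R(v)$. Hoeffding's inequality gives

$$\mathbb P\big(|f(\sigma)|\ge\Lambda\big)\le2e^{-2\Lambda^2/(m+1)^3}=2e^{-2(m+1)}.$$

The union of these events over all $\sigma$ has probability at most $(2/e^2)^{m+1}<1/2$. We may therefore fix a marking for which (i) holds and $|f(\sigma)|\le\Lambda$ for all $\sigma$.

**Step 3: rounding.** Put each $\sigma\subseteq[m]$ in $\mathfrak F$ independently with probability $\frac12+\frac{f(\sigma)}{2\Lambda}\in[0,1]$. The sum $\sum_\sigma v_\sigma v'_\sigma$ equals $2^m$ if $v=v'$ and zero otherwise. Hence the mean kernel is

$$\bar K(v)=2^{m-1}\Big(1_{\{v=\mathbf 1\}}+\frac{\xi(v)R(v)}\Lambda\Big).\tag{9}$$

For each $v$, Hoeffding's inequality shows that $|K(v)-\bar K(v)|$ exceeds $\sqrt{(m+1)2^m}$ with probability at most $2e^{-2(m+1)}$. By the same union bound, we may fix $\mathfrak F$ so that this happens for no $v$. By (1), also $|\partial_nK-\partial_n\bar K|\le\sqrt{(m+1)2^m}$ everywhere.

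**Step 4: the signal.** Let $v\notin\mathcal B$. Then $\xi=\eta$ at both $v^{n,+}$ and $v^{n,-}$. The indicator in (9) contributes a nonnegative amount to $\bar K(v)$, and also to $\partial_n\bar K(v)$ because $v^{n,-}\ne\mathbf 1$. By Step 1, both quantities are at least

$$\frac{2^{m-2}\eta}{\Lambda\sqrt{B_m(|v|)}}=\frac{\sqrt{2^mH(v)}}{8(m+1)^4N^2}\ge\frac{2\sqrt{(m+1)2^mH(v)}}{N^7}.$$

The last step uses $N^5\ge16(N+1)^{9/2}$, which holds for $N\ge300$. If $H(v)\ge N^{14}$, the rounding error of Step 3 is at most half the right-hand side. This proves (ii). □

### D.2 Proof of Theorem 4.2

Apply Proposition D.1 on each group, obtaining $\mathfrak F_i$, $\mathcal B_i$ and $H_i$. Let $\mathfrak U$ be the product of the $\mathfrak F_i$. It depends on neither $\theta$ nor $\varepsilon$.

Put $\tau=(1+\theta)/2$. By Pinsker's inequality, $\mathcal C(\tau)\ge(1-\theta)^2/8$, and the same bound holds for $\kappa(\tau,\theta)$ when $\theta>0$. Let $W_i$ be the number of errors in $G_i$. Take $w_+$ from Lemma B.2, or $w_+=0$ if $\theta=0$. Consider the event

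$$\mathcal E=\{|z|\le w_+\}\cap\bigcap_{i=1}^k\big\{z|_{G_i}\notin\mathcal B_i\ \text{ and }\ W_i\le\tau N_i/2\big\}.$$

Given $W_i$, the vector $z|_{G_i}$ is uniform on a sphere, so it lies in $\mathcal B_i$ with probability at most $N^{-2}$. Lemma B.1 and the assumption on $N_{\min}$ give $\mathbb P(W_i>\tau N_i/2)\le N^{-14}$. (If $\theta=0$, this probability is zero.) Hence, for large $N$,

$$\mathbb P(\mathcal E^c)\le\varepsilon-\frac3N+k(N^{-2}+N^{-14})\le\varepsilon-\frac1N.$$

On $\mathcal E$, inequality (6) gives $H_i(z|_{G_i})\ge e^{N_i\mathcal C(\tau)}\ge N^{14}$, so (ii) applies in every group. By (3), $\partial_nK(z)$ is positive, and

$$(\partial_nK(z))^2\ge\prod_{i=1}^k\frac{4^{N_i}}{N^{14}B_{N_i}(W_i)}\ge\frac{4^N}{N^{14k}B_N(w_+)}.$$

For the last step, note that a product of Hamming balls of radii $W_i$ lies in the ball of radius $\sum_iW_i\le w_+$.

Since $d(n)\le2^N$, the vector $z$ is $\Gamma$-good on $\mathcal E$, with $\Gamma=2^N/(N^{14k}B_N(w_+))$. By Lemma B.2, or directly if $\theta=0$,

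$$\log\Gamma=\mathcal L_N(\theta,\varepsilon)-14k\log N+O(\log N).$$

This grows linearly in $N$, because $14k\log N\le N(1-\theta)^2/8\le N\mathcal C(\theta)/4$. By Lemma B.3, retrieval with $M=\lfloor\Gamma/N^2\rfloor$ fails with probability at most $\varepsilon$. This is the stated lower bound. For $k=1$, Theorem 4.1 matches it. □

## E Proof of Theorem 4.3: Higher-Order Products of Sums

### E.1 Proof of Lemma 3.1

Let $S=\sum_nv_n$ and $P_d=\sum_{|\sigma|=d}v_\sigma$. Expanding and using $v_n^2=1$, we get

$$SP_d=(d+1)P_{d+1}+(m-d+1)P_{d-1},\qquad P_0=1,\quad P_{-1}=0.\tag{10}$$

Put $\beta_d=\sqrt{d(m+1-d)}$. Then $Q_d=d!\,P_d$ satisfies $Q_{d+1}=SQ_d-\beta_d^2Q_{d-1}$. So $Q_D$ is the characteristic polynomial, evaluated at $S$, of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\beta_1,\dots,\beta_{D-1}$. That polynomial is monic and has real roots. □

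### E.2 Controlling the Signal Term

**Lemma E.1.** *Let $\tau$ and $\delta$ be as in Section 3, and put $b=1-\tau$. Let $m\ge1$ and $D\ge0$ be integers with $\delta(m+1)-2<D\le\delta(m+1)$. If $v\in\{\pm1\}^m$ has sum $S\ge b(m+1)$, then $P_{m,D}(S)>0$ and*
$$\frac{P_{m,D}(S)^2}{\binom mD}\ge\frac{e^{(m+1)\mathcal C(\tau)}}{e^2(m+1)^2}.$$

*Proof.* Put $p_d=P_{m,d}(S)/\sqrt{\binom md}$. Then (10) becomes

$$Sp_d=\beta_{d+1}p_{d+1}+\beta_dp_{d-1},\qquad p_0=1,\quad p_1=S/\beta_1.$$

We have $\delta<1/2$ and $2\sqrt{\delta(1-\delta)}=b$. Thus $\beta_d$ is increasing for $1\le d\le D$, and $2\beta_d\le b(m+1)\le S$ in this range. Let $\gamma_d\ge1$ solve $\beta_d(\gamma_d+1/\gamma_d)=S$. Then $\beta_d\gamma_d=\frac12\big(S+\sqrt{S^2-4\beta_d^2}\big)$ is decreasing in $d$.

We claim that $p_d/p_{d-1}\ge\gamma_d$ for $1\le d\le D$. This holds for $d=1$. If it holds for some $d<D$, then

$$\frac{p_{d+1}}{p_d}\ge\frac{S-\beta_d/\gamma_d}{\beta_{d+1}}=\frac{\beta_d\gamma_d}{\beta_{d+1}}\ge\gamma_{d+1}.$$

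This proves the claim, and shows that $p_D>0$.

Define $\phi(u)=\operatorname{arccosh}\big(b/(2\sqrt{u(1-u)})\big)$ on $(0,\delta]$, and $\phi(u)=0$ for $u>\delta$. This function is nonincreasing, and $\phi(u)\le\frac12\log(2/u)$ on $(0,1]$. Since $\log\gamma_d\ge\phi(d/(m+1))$,

$$\log p_D\ge(m+1)\int_{1/(m+1)}^{(D+1)/(m+1)}\phi(u)\,du.$$

The part of $(0,\delta]$ omitted from this integral has length at most $2/(m+1)$. Therefore

$$\log p_D\ge(m+1)\Big(\int_0^\delta\phi-\int_0^{2/(m+1)}\frac12\log\frac2u\,du\Big)=(m+1)\int_0^\delta\phi-\log\big(e(m+1)\big).$$

To evaluate the integral, write $\operatorname{arccosh}(b/c)=\int_c^b(s^2-c^2)^{-1/2}ds$, substitute $r=1-2u$, and exchange the order of integration:

$$\int_0^\delta\phi=\frac12\int_0^b\int_{\sqrt{1-s^2}}^1\frac{dr\,ds}{\sqrt{r^2-(1-s^2)}}=\frac12\int_0^b\operatorname{artanh}s\,ds=\frac{\mathcal C(\tau)}2.$$

This proves the lemma. □

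### E.3 Proof of Theorem 4.3

Since $\kappa(\tau,\theta)\le J(\theta)$, we have $N_{\min}\to\infty$ and $k=O(N/\log N)$. As $\delta$ is bounded away from zero, all $D_i\ge1$ for large $N$. With $b=1-\tau$, Lemma B.1 gives

$$\mathbb P(S_i<bN_i+1\text{ for some }i)\le\sqrt{2/\theta}\;k/N=o(1).$$

Suppose that $S_i\ge bN_i+1$ for all $i$. For $n\in G_i$,

$$\partial_nK(z)=P_{N_i-1,D_i-1}(S_i-z_n)\prod_{j\ne i}P_{N_j,D_j}(S_j),\qquad d(n)=\binom{N_i-1}{D_i-1}\prod_{j\ne i}\binom{N_j}{D_j}.$$

Lemma E.1 applies to each factor with $j\ne i$, since $S_j\ge b(N_j+1)$. It also applies to the first factor, since $S_i-z_n\ge bN_i$ and $\delta N_i-2<D_i-1\le\delta N_i$. By concavity of the logarithm, $z$ is therefore $\Gamma$-good with

$$\log\Gamma=N\mathcal C(\tau)-2k\log\big(e(N/k+1)\big)=N\mathcal C(\tau)-O\Big(\frac{N\log\log N}{\log N}\Big).$$

Lemma B.3 with $M=\lfloor\Gamma/N^2\rfloor$ proves the main bound.

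For (a), note that $\kappa(\tau,\theta)\to J(\theta)>1/C$ as $\tau\to1$, and that $\mathcal C(\tau)>0$ for $\tau<1$. For (b), Pinsker's inequality gives $\kappa(\tau,\theta)\ge(\tau-\theta)^2/2=\log N/N_{\min}$, and $\tau\to\theta$. The matching upper bound is Theorem 4.1. □

## F Proof of Theorem 4.4: Robust Storage Capacity of the PSHN

Throughout this appendix, $\theta\in(0,1)$ and $J=J(\theta)$.

### F.1 Capacity Is Limited by the Number of Weights

**Lemma F.1.** *Every skeleton satisfies $\overline M_{N,\theta,\varepsilon}(\mathfrak S)=O(N|\mathfrak S|)$.*

*Proof.* Each weight takes at most $M+1$ values. The memories are independent and enter $\omega$ symmetrically, so the mutual information satisfies

$$M\,I(x^{(1)};\omega)\le I(x^{(1)},\dots,x^{(M)};\omega)\le|\mathfrak S|\log(M+1).$$

Suppose that $\omega$ is replaced by an independent copy. Then the $t$ masked bits are uniform given the weights, the mask and the cue, so any rule succeeds with probability at most $2^{-t}$. By Pinsker's inequality, the true success probability is at most

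$$2^{-t}+\sqrt{|\mathfrak S|\log(M+1)/(2M)}.$$

The claim follows from $t\to\infty$ and $M\le2^N$. □

### F.2 Few Groups Can Be Small

**Lemma F.2.** *There is $c=c(\theta)>0$ such that, for large $N$, every partition, every $M$ and every retrieval rule for $\mathcal T$ satisfy*
$$\mathbb P\big(\Psi(\omega,y)=x^{(1)}\big)\le2(N+1)\exp\Big(-c\sum_{i=1}^k\frac{e^{-JN_i}}{N_i+1}\Big).$$

*Proof.* Let $\mathcal G$ be the group of sign vectors that are constant on each $G_i$. Let $\mathcal G_0$ be its subgroup of index two in which an even number of the $G_i$ are negated. For $g\in\mathcal G_0$ and $\sigma\in\mathcal T$ we have $g_\sigma=1$. Replacing a memory $v$ by $g\odot v$ therefore leaves the weights unchanged. In the notation of Appendix C, this gives $\sum_{g\in\mathcal G_0}s(g\odot v)\le1$, so $s$ sums to at most $2$ on each orbit of $\mathcal G$.

Let $\pi$ denote the product law, in any dimension, under which each entry is $-1$ with probability $\rho=t/(2N)$. In dimension $N$, it is the law of the error vector when entries are masked independently with probability $t/N$. The size of that mask has mode $t$, and so equals $t$ with probability at least $1/(N+1)$. Hence $\mathbb P(z=v)\le(N+1)\pi(v)$.

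The orbits of $\mathcal G$ are products of pairs $\{v,-v\}$, one for each group. It follows that

$$\mathbb E\,s(z)\le2(N+1)\sum_{\text{orbits }O}\max_{v\in O}\pi(v)=2(N+1)\prod_{i=1}^k\big(1-q(N_i)\big),$$

where $q(m)=\frac12\sum_{v\in\{\pm1\}^m}\min(\pi(v),\pi(-v))$. Keeping only the terms with $|v|=\lceil m/2\rceil$ gives

$$q(m)\ge\frac{\sqrt\rho}{2(m+1)}\big(4\rho(1-\rho)\big)^{m/2}\ge\frac{c\,e^{-Jm}}{m+1}.$$

The last step uses $\rho=\theta/2+O(1/N)$ and $m\le N$. Equation (7) completes the proof. □

### F.3 The Upper Bound

Suppose that some rule succeeds with probability at least $1-\varepsilon$. Lemma F.2 gives

$$\sum_{i=1}^k\frac{e^{-JN_i}}{N_i+1}=O(\log N).\tag{11}$$

If all $N_i\le C\log N$, the left side is at least a constant times $N^{1-CJ}/\log^2N$. For $C<1/J$ this contradicts (11), which proves the last assertion of the theorem.

For a general partition, put $m_0=(\log N-5\log\log N)/J$. A group of size at most $m_0$ contributes at least a constant times $\log^4N/N$ to (11). So there are $O(N/\log^3N)$ such groups. Every larger group satisfies $\log N_i\le N_i\log m_0/m_0$. Hence

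$$\log|\mathcal T|=\sum_i\log N_i\le\frac{N\log m_0}{m_0}+O\Big(\frac{N\log m_0}{\log^3N}\Big)=\frac{JN}{\log N}\big(\log\log N+O(1)\big).$$

Lemma F.1 gives the same bound for $\log\overline M_{N,\theta,\varepsilon}(\mathcal T)$.

### F.4 The Lower Bound

Let $m=\lceil\log N/J\rceil$ and $k=\lfloor N/m\rfloor$. For large $N$ we have $k\ge m$, so $[N]$ splits into $k$ groups of size $m$ or $m+1$.

Lemma B.1 with $\tau=1$ gives $\mathbb P(S_i\le0)\le1/N$. With $b=(1-\theta)/2$ and $\tau=1-b$, it gives $\mathbb P(S_i\le bN_i)\le N^{-c'}$ for some $c'>0$. By a union bound and Markov's inequality, with probability $1-o(1)$ all $S_i\ge1$, and at most $k/\log N$ groups have $S_i\le bN_i$.

On this event, for $n\in G_i$, we have $\partial_nK(z)=\prod_{j\ne i}S_j>0$ and

$$\frac{(\partial_nK(z))^2}{d(n)}=\prod_{j\ne i}\frac{S_j^2}{N_j}\ge(b^2m)^{k-1-k/\log N}\,(m+1)^{-k/\log N}=:\Gamma.$$

Here $\log\Gamma=k(\log m+O(1))=\frac{JN}{\log N}(\log\log N+O(1))$. Lemma B.3 with $M=\lfloor\Gamma/N^2\rfloor$ completes the proof. □
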